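\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathcal{E}}
\newcommand{\lc}{\underline{c}}
\newcommand{\hc}{\overline{c}}
\newcommand{\ls}{\underline{s}}

\begin{document}

\title{Who Should Know the Cost?\\ Information Asymmetry and Zero Profits in Search Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We ask which information about sellers' common cost is best for consumers in the Burdett--Judd model of simultaneous search, allowing arbitrary signals on both sides of the market. For any number of firms, any non-degenerate bounded cost distribution and small search costs, suitable private signals to sellers support an equilibrium in which all consumers compare two prices and expected profits are zero. No equilibrium of any information structure is better for consumers, and equally informed sellers cannot deliver this outcome. The threshold search cost for zero profits lies between $1/6$ and $1/2$ of the cumulative residual entropy of the cost, and between $7/16$ and $1/2$ of it in duopoly. We also find the best signal to consumers when sellers know the cost and price symmetrically. It is a private recommendation. If the cost is atomless and the search cost is below the level at which price comparison stops, it strictly beats every public signal, including silence.
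\end{abstract}

\newpage

\section{Introduction}

Should buyers be told what a good costs its sellers? Much of the literature on consumer search says that they should (\citealp{dana}; \citealp{jpw}; \citealp{ddz}). \citet{atayev} reaches the opposite conclusion in the model of \citet{bj}: when search is simultaneous and cheap, consumers who do not see the cost search more and are better off. Both sides of this debate assume that sellers know the cost. That assumption limits what any policy can achieve. If margins vanish, every seller charges the same price, and nobody pays to compare prices. Some market power must therefore survive in order to reward search, much as some mispricing must survive in \citet{gs}.

This paper shows that the limit can be removed altogether. We keep the market of \citet{atayev}, with identical firms, a random common cost, unit demand and a cost $s$ for each quote after the first. We then consider \emph{all} information structures. Firms and consumers may receive public or private signals, correlated in any way.

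Our main finding is that costly search is compatible with zero profits, and that one statistic of the cost distribution $F$ determines how costly search may be, up to a constant factor. The statistic is the cumulative residual entropy
\begin{equation}\label{eq:ent}
\Ent=\int \bigl(1-F(y)\bigr)\ln\frac{1}{1-F(y)}\,dy .
\end{equation}
For any number of firms, some information structure has an equilibrium with zero expected profits if $s\le \Ent/6$, and none does if $s>\Ent/2$. With two firms, $s\le 7\Ent/16$ is enough. If in addition $s$ is below the smallest gain from trade, the equilibria that we construct maximize consumer surplus over all information structures and all equilibria. This maximum cannot be reached when all firms have the same information. The asymmetry that serves consumers best is thus one \emph{among sellers}.

The mechanism is the winner's curse. Firms with different signals quote different prices, which makes a second quote worth buying. Ordinarily a firm would exploit this dispersion by raising its price, since it would keep the consumers whose other quote is higher still. Here those other quotes come from rivals with bad news about the cost. Signals can be chosen so that the expected cost of serving the remaining consumers rises exactly as fast as the price. The same force bounds the dispersion, because a high losing quote must be backed by a high expected cost. The entropy measures how much backing the upper tail of $F$ can provide.

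We also solve the problem in which sellers know the cost and only consumers' information can be chosen. Among symmetric equilibria, the optimum privately advises each consumer to search once or twice, and advises two searches more often when the cost is low. For atomless $F$, and $s$ below the level at which price comparison stops, it is strictly better than any public signal. Neither of the two regimes compared in the literature is then optimal.

These results bear on benchmarks in over-the-counter markets. A benchmark is usually assessed by what it tells customers, but it also tells dealers what other dealers know. In the numerical example of \citet{atayev}, hiding the cost from consumers raises their surplus from about $0.685$ to about $0.691$. Dispersing information among sellers raises it to $0.75$. In other examples, privately informed sellers can earn nothing, while fully informed sellers charge the monopoly price in every symmetric equilibrium, whatever consumers are told.

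The results describe what can happen in equilibrium. The monopoly equilibrium of \citet{diamond} always exists in the baseline model, and we return to selection in the extensions.

Section \ref{s:lit} reviews earlier work and Section \ref{s:model} presents the model. Section \ref{s:eq} studies when profits can be zero, and Section \ref{s:welfare} finds the optimal information structures. Section \ref{s:ext} treats stability, price-comparing consumers and elastic demand. Section \ref{s:concl} concludes.

\section{Related Literature}\label{s:lit}

The closest paper is \citet{atayev}, who compares two information structures with informed sellers; \citet{tappata} studies a dynamic version of the same market. \citet{dana}, \citet{jpw}, \citet{ddz} and \citet{jpp} study cost uncertainty under sequential search, again with informed sellers. \citet{sobolev}, as summarized by Atayev, shows that a benchmark can raise profits by resolving sellers' uncertainty about each other's independent costs. Private costs are a classical source of price dispersion (\citealp{reinganum}; \citealp{macminn}), but they leave information rents to the sellers.

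A second related literature concerns common-value bidding. It is known there that the winner's curse can produce dispersed bids without rents. This is true of the uninformed bidder in \citet{emw} and of lenders in the screening models that follow \citet{broecker}, such as \citet{hhz}. We borrow the bad-news signal of Section \ref{s:ext} from the latter models. The signals of Section \ref{s:eq} reverse the ``maximum game'' of \citet{bk}, so that only the more pessimistic of two signals matters. For sufficient order statistics and surplus extraction, see \citet{hl85} and \citet{mh}. \citet{lw} let an informed auctioneer solicit common-value bids at a cost, under given signals. \citet{miao} studies simultaneous search when sellers pay to learn their cost. Our contribution is to bound the dispersion that zero profits allow over all information structures, to match the bound up to a constant for every prior, and to derive the consumer optimum when search is endogenous.

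Finally, we use the approach to information design of \citet{bm}. Our upper bound rests on a uniform deviation of the kind used by \citet{bbm17} and on the maximal function of \citet{hl30}; see also \citet{bd}. The entropy \eqref{eq:ent} is due to \citet{rao}. \citet{bbm21} bound prices from above over all information that firms may have about the number of quotes, with a known cost. \citet{az} design consumers' information about match values, and \citet{kuwahara} characterizes when public information helps a monopolist's customers.

\section{Model}\label{s:model}

There are $N\ge2$ firms selling a homogeneous good to a unit mass of consumers. The firms share a marginal cost $c$, drawn from a non-degenerate distribution $F$. The smallest and largest points of its support are $\lc\ge0$ and $\hc<\infty$. The distribution may be discrete, continuous or mixed. Note that $0<\Ent<\infty$.

Each consumer wants one unit and values it at $v>\hc$. We write $w=v-c$ for the gain from trade. A consumer chooses a number $m\in\{1,\dots,N\}$, pays $(m-1)s$ with $s>0$, and sees the prices of $m$ firms drawn uniformly at random. She buys at the lowest of them, breaking ties at random. Prices lie in $[0,v]$.

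An \emph{information structure} is a joint distribution of $(c,t_1,\dots,t_N,\sigma)$ under which $c$ has distribution $F$. Here $t_j$ is the signal of firm $j$ and $\sigma$ is the signal of a randomly drawn consumer. Profits are additive across consumers, so the correlation between different consumers' signals need not be specified. Firms are \emph{equally informed} if $t_1=\dots=t_N=\omega$. They are \emph{informed} if, in addition, $\omega$ reveals $c$. With informed firms, the consumers' signal is \emph{public} if it is a function of $\omega$. The two regimes in \citet{atayev} are the public signals $\sigma=c$ and $\sigma$ constant.

After signals are drawn, firms choose prices and consumers choose $m$, all simultaneously. Players may randomize independently. We study Bayesian Nash equilibria, and we require firms to use the same strategy only when we say \emph{symmetric}. Let $P_1$ be the lowest price that a consumer sees and, if $m\ge2$, let $P_2\ge P_1$ be the second lowest. Industry profit and consumer surplus are
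\[
\Pi=\E[P_1-c],\qquad CS=\E[w-(m-1)s]-\Pi .
\]
An equilibrium is \emph{competitive} if $\Pi=0$. We write $\E[X;B]$ for $\E[X\mathbf 1_B]$.

\section{Equilibrium}\label{s:eq}

We begin with two restrictions that hold under every information structure. We then apply them to informed firms and to privately informed firms in turn.

\begin{lemma}\label{lem:basic}
In every equilibrium,
\[
\Pi\ge \E[w;\,m=1]\qquad\text{and}\qquad \E[P_2-P_1;\,m\ge2]\ge s\,\E[m;\,m\ge2].
\]
\end{lemma}

To obtain the first inequality, note that a firm can always charge $v$. It then serves all consumers who see only its price, and it makes no loss on any other sale. Summing over firms gives the bound. For the second, a consumer who searches $k\ge2$ firms could drop one of them at random. This saves $s$, and with probability $1/k$ it raises her payment by $P_2-P_1$. Hence $\E[P_2-P_1;m=k]\ge ks\Pr(m=k)$, and we sum over $k$.

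Search is thus paid for by the gap between the two best quotes. The question is how large that gap can be.

\subsection{Informed Firms}

Let firms be informed. Put $q_k=\Pr(m=k\mid\omega)$, let $q=1-q_1$ be the share of consumers who compare prices, and let $\varphi(x)=\sum_k kq_kx^{k-1}$. Given $\omega$, the pricing game has a unique symmetric equilibrium (\citealp{bj}; see also \citealp[Proposition 4.1]{aw}). Firms charge $v$ if $q=0$ and $c$ if $q=1$. Otherwise prices are atomless, and the price that is exceeded with probability $x$ is
\begin{equation}\label{eq:bj}
p(x)=c+\frac{wq_1}{\varphi(x)} .
\end{equation}
In each case industry profit is $wq_1$.

If nobody searches more than two firms, the benefit of a second quote is $wA(q)$, where
\[
A(q)=\int_0^1\frac{(1-q)(1-2x)}{1-q+2qx}\,dx .
\]
As in \citet{atayev}, $A$ is strictly concave with $A(0)=A(1)=0$. It peaks at $q^*\approx0.635$, with value $a^*\approx0.104$. Define
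\[
J(q)=qA(q),\qquad \widehat J(q)=qA(\max\{q,q^*\}).
\]
Since $J'(q^*)=a^*$ and $J''=2A'+qA''<0$ on $[q^*,1)$, the function $\widehat J$ is concave. It satisfies $J(q)\le\widehat J(q)\le a^*q$.

With private signals some consumers may search three or more firms. The next lemma, proved in the appendix, bounds the gap for every such pattern of search.

\begin{lemma}\label{lem:gap}
In a symmetric equilibrium with informed firms,
\[
\E[P_2-P_1;\,m\ge2\mid\omega]\le 2w\widehat J(q).
\]
\end{lemma}

Lemmas \ref{lem:basic} and \ref{lem:gap} together give
\begin{equation}\label{eq:constraint}
\E\bigl[w\widehat J(q)-sq\bigr]\ge0 .
\end{equation}

\begin{proposition}\label{prop:informed}
Suppose that firms are informed. Whatever consumers observe, every symmetric equilibrium has $\Pi>0$. If $s>a^*(v-\lc)$, then in every symmetric equilibrium consumers search one firm and firms charge $v$.
\end{proposition}

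Indeed, $\Pi=0$ requires $q=1$ almost surely, which violates \eqref{eq:constraint} because $\widehat J(1)=0$. If $s>a^*(v-\lc)$, the integrand in \eqref{eq:constraint} is negative whenever $q>0$, so $q=0$ almost surely.

\subsection{Privately Informed Firms}

We now allow firms to see different signals. The following lemma describes signals under which prices differ and yet no firm earns a rent.

\begin{lemma}\label{lem:pricing}
Suppose that every consumer searches two firms. Suppose that the signals $t,t'\in[0,T)$ of any two firms, where $T\le\infty$, have joint density $\rho(\max\{t,t'\})$, and that $\E[c\mid t,t']=\kappa(\max\{t,t'\})$. Let $\rho$ be positive, bounded and nonincreasing, and let $\kappa$ be nondecreasing. Then the prices
\begin{equation}\label{eq:b}
b(t)=\frac{\int_t^T\kappa(y)\rho(y)\,dy}{\int_t^T\rho(y)\,dy}
\end{equation}
form an equilibrium of the pricing game, and each firm earns zero after every signal.
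\end{lemma}

The appendix contains the proof. A firm makes a sale when its rival has the higher signal, and in that event its own signal adds nothing to the rival's. Its private information is therefore worthless exactly when it sells.

We can now state the main result. Let
\[
\ls_2=\tfrac{7}{16}\,\Ent,\qquad \ls_N=\tfrac16\,\Ent\quad\text{for }N\ge3 .
\]

\begin{proposition}\label{prop:main}
For every $N\ge2$ and every $F$ there is a threshold $s_N^*$ such that some information structure has a competitive equilibrium if $s<s^*_N$, and none does if $s>s^*_N$. Moreover:
\begin{itemize}
\item[(i)] $\ls_N\le s^*_N\le\Ent/2$.
\item[(ii)] For every $s\le\ls_N$, some information structure has a symmetric competitive equilibrium in which consumers receive no signal and search exactly two firms.
\item[(iii)] The constant $1/2$ cannot be lowered. If $N=2$ and $F$ has two support points, then $s_2^*/\Ent\to1/2$ as the probability of the high cost tends to $0$ or to $1$.
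\end{itemize}
\end{proposition}

We explain the argument here and give the details in the appendix. For the upper bound, let a firm raise to $r$ every price that it would have set below $r$. On those occasions it keeps a consumer when $P_1\le r<P_2$. In a competitive equilibrium this cannot pay. Sales made at prices above $r$ break even, so their expected cost is also at least $r$. Together these facts give
\[
\E[c\mid P_2>r]\ge r .
\]
An event on which the average cost is at least $r$ cannot be too likely. Integrating the resulting bound over $r$ gives $\E[P_2-P_1]\le\Ent$, while Lemma \ref{lem:basic} requires a gap of at least $2s$.

For the lower bound we apply Lemma \ref{lem:pricing}. In duopoly, each firm sees one of two independent risk factors, and the cost is determined by the worse of them. For general $N$, the cost increases with a Gamma-distributed index $\theta$, and each firm sees an independent uniform draw from $[0,\theta]$. These structures generate gaps of at least $7\Ent/8$ and $\Ent/3$, respectively.

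Little asymmetry is needed when search is cheap. In the equilibrium of part (ii), the cost is common knowledge among the firms with probability at least $1-s/\ls_N$.

\section{Welfare Analysis}\label{s:welfare}

We first let the information of both sides be chosen freely.

\begin{proposition}\label{prop:optimum}
Suppose that $s\le\ls_N$ and $s<v-\hc$. Then:
\begin{itemize}
\item[(i)] The maximum of consumer surplus over all information structures and all equilibria is $v-\E[c]-s$.
\item[(ii)] An equilibrium attains it if and only if it is competitive and almost every consumer searches two firms.
\item[(iii)] No equilibrium with equally informed firms attains it.
\end{itemize}
\end{proposition}

The upper bound, proved in the appendix, has a simple source. Firms can extract the whole gain from trade from a consumer who sees one price, and any other consumer spends at least $s$. Proposition \ref{prop:main} shows that consumers need lose no more than this.

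Combining Propositions \ref{prop:informed} and \ref{prop:optimum} shows the effect of replacing the firms' private signals with a benchmark that reveals the cost.

\begin{corollary}\label{cor:benchmark}
Suppose that $s\le\ls_N$ and $s<v-\hc$. Every symmetric equilibrium with informed firms has strictly higher profit and strictly lower consumer surplus than the equilibrium of Proposition \ref{prop:main}(ii). If also $s>a^*(v-\lc)$, its consumer surplus is zero.
\end{corollary}

The last case does occur. Let $N=2$, $v=1$ and $s=0.11$, and let the cost be $0$ or $0.8$ with equal probability. Then $a^*<s<\ls_2\approx0.121$. Informed firms charge the monopoly price, whereas privately informed firms can earn zero and leave consumers $0.49$.

The figures in the introduction use the parameters of Figure 1 in \citet{atayev}: $N=2$, $v=1$, $s=0.05$, and costs $0$ and $0.4$ with equal probability. There $\ls_2\approx0.061$, so the maximum is $0.75$. The stable equilibria with active search give about $0.685$ when consumers see the cost and $0.691$ when they do not.

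In some markets sellers inevitably know the cost. The next proposition finds the best policy for that case. By Proposition \ref{prop:informed}, there is nothing to choose when $s>a^*(v-\lc)$.

\begin{proposition}\label{prop:private}
Suppose that firms are informed and $s<a^*(v-\lc)$, and consider symmetric equilibria.
\begin{itemize}
\item[(i)] For every $N\ge2$, consumer surplus is maximized by privately advising each consumer to search two firms with probability $q$ and one firm otherwise. For some $\ell>0$ and $w_0=s(1+\ell)/(1+\ell a^*)$, we have $q=0$ if $w<w_0$. If $w>w_0$, then $q\in(q^*,1)$ solves
\begin{equation}\label{eq:foc}
w\bigl(1+\ell J'(q)\bigr)=s(1+\ell)
\end{equation}
and is strictly increasing in $w$. If $w=w_0$, a lottery seen by the firms selects $q\in\{0,q^*\}$. The multiplier $\ell$ and the lottery are chosen so that $\E[q(wA(q)-s)]=0$.
\item[(ii)] If $F$ is atomless, every public signal yields strictly lower consumer surplus.
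\end{itemize}
\end{proposition}

The proof is given in the appendix. Under a public signal, consumers who compare prices must break even on their search after each announcement separately. Under private advice they need to break even only on average across the states in which they are told to search. The designer can then let search vary with the cost while consumers remain unsure which state they are in. Silence pools the states but keeps search constant, and disclosure varies search but gives up the pooling.

\section{Extensions}\label{s:ext}

This section shows that, for small search costs, zero profits survive three changes to the analysis. The first two use a simpler signal. Fix $y$ with $0<F(y)<1$, and call the cost \emph{high} if $c>y$. Under the \emph{alarm structure} with parameter $\beta\in(0,1)$, each firm independently receives an alarm with probability $\beta$ when the cost is high. No firm receives one otherwise, and consumers observe nothing. The two propositions below are proved in the appendix.

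\subsection{Stability}

\citet{atayev} selects equilibria to which search intensity returns after a small perturbation. In the same spirit, take an equilibrium in which all consumers search two firms, and let a share $\varepsilon$ search only one. Call the equilibrium \emph{stable} if, for all small $\varepsilon$, the perturbed pricing game has an equilibrium at which searching two firms is strictly optimal, and these price distributions converge to the original ones as $\varepsilon\to0$.

\begin{proposition}\label{prop:stable}
For every $F$ there is $s_0>0$ such that, for all $N\ge2$ and $s<s_0$, some alarm structure has a stable competitive equilibrium in which all consumers search two firms.
\end{proposition}

With informed firms, price dispersion disappears as the share of single-quote consumers goes to zero. Here it does not, so those consumers still want a second quote.

\subsection{Price-comparing Consumers}

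Suppose next that a share $\lambda\in(0,1)$ of consumers see two prices at no cost, as in one of Atayev's extensions. In duopoly this makes zero profit the only symmetric outcome.

\begin{proposition}\label{prop:unique}
Let $N=2$, and fix $\lambda\in(0,1)$ and an alarm structure. For all sufficiently small $s>0$ a symmetric equilibrium exists, and in every symmetric equilibrium all consumers compare prices and profits are zero.
\end{proposition}

\subsection{Downward-sloping Demand}

Finally, let a consumer buy $D(p)>0$ units at a price $p\le v$, where $D$ is bounded and nonincreasing. A firm's expected profit at each price is then multiplied by $D(p)$. This preserves its sign, so Lemma \ref{lem:pricing} still holds. All prices in \eqref{eq:b} are at most $\hc$, so the benefit of a second quote is at least $D(\hc)$ times its value under unit demand. Steps 2--4 of the proof of Proposition \ref{prop:main}, with $dp$ replaced by $D(p)\,dp$ in \eqref{eq:delta}, therefore give an equilibrium with zero profits whenever $s\le D(\hc)\,\ls_N$.

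\section{Conclusion}\label{s:concl}

When sellers know their common cost, the dispersion that rewards search has to be financed by markups. When they hold different information about it, the winner's curse can sustain dispersion with no expected markup. For small search costs, no information policy does better for consumers. An assessment of cost transparency should therefore ask what it teaches sellers as well as buyers.

Two questions remain open. We locate the threshold $s_N^*$ only within a factor of $8/7$ in duopoly and a factor of $3$ in general. We also do not solve the unrestricted design problem outside the range of Proposition \ref{prop:optimum}.

\newpage
\appendix
\numberwithin{equation}{section}

\section{Proofs}

We use the following fact repeatedly. Suppose that, conditional on some state, prices are independent with common survival function $X(p)$. The benefit of an $(m+1)$th quote is then
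\begin{equation}\label{eq:delta}
\Delta_m=\E\int X(p)^m\bigl(1-X(p)\bigr)\,dp,
\end{equation}
where the expectation uses the consumer's belief about the state. It is nonincreasing in $m$, and strictly decreasing if $\Delta_1>0$.

\subsection{Proof of Lemma \ref{lem:gap}}

Both sides vanish if $q\in\{0,1\}$, so let $0<q<1$. Define
\[
Y(x)=\frac{\varphi(x)}{q_1}-1,\qquad h(y)=\ln(1+y)-\frac{y}{1+y},
\]
so that $h'(y)=y/(1+y)^2$. The probability that $m\ge2$ and exactly one sampled price lies below $p(x)$ is $(1-x)(\varphi(x)-q_1)$. Integrating over prices, using \eqref{eq:bj} and then integrating by parts, we get
\begin{equation}\label{eq:gapformula}
\E[P_2-P_1;m\ge2\mid\omega]
=wq_1\int_0^1(1-x)h'(Y)Y'\,dx
=wq_1\int_0^1h(Y(x))\,dx .
\end{equation}
If a share $z\in(0,1)$ searches two firms and the rest search one, then $Y(x)=rx$ with $r=2z/(1-z)$, and the left side equals $2zwA(z)$. Hence
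\[
(1-z)\int_0^1h(rx)\,dx=2J(z).
\]

Let $a_0(1-z)+a_1z$ be a supporting line of the concave function $2\widehat J(z)$ at $z=q$. It lies above $2J$. Dividing by $1-z$ gives
\[
\int_0^1h(rx)\,dx\le a_0+a_1r/2\qquad\text{for all }r>0 .
\]
Thus $h(y)-a_0-a_1y$ has nonpositive mean under the uniform distribution on any interval $[0,r]$.

Now $Y$ is convex and strictly increasing, with $Y(0)=0$. If $x$ is uniform on $[0,1]$, then $Y(x)$ has a nonincreasing density on $(0,\infty)$, so its law is a mixture of such uniform distributions. Since $\int_0^1Y=q/q_1$, we conclude that
\[
q_1\int_0^1h(Y(x))\,dx\le a_0q_1+a_1q=2\widehat J(q).
\]
Substituting into \eqref{eq:gapformula} proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:pricing}}

Let $\overline\kappa=\sup\kappa$. The function $b$ is continuous and nondecreasing, and it tends to $\overline\kappa$ as $t\to T$. Almost everywhere $b'=(b-\kappa)\rho/\int_t^T\rho$. If $b(t)<\overline\kappa$, then $\kappa$ is not constant on $(t,T)$, and so $b(t)>\kappa(t)$. Hence $b$ is strictly increasing while it is below $\overline\kappa$. If $b(t)=\overline\kappa$, then $\kappa=\overline\kappa$ on $(t,T)$.

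Let the rivals use $b$. A price above $\overline\kappa$ never sells. The price $\overline\kappa$ sells only against a rival who also charges $\overline\kappa$, in which case the expected cost is $\overline\kappa$. These prices earn zero.

A price in $[b(0),\overline\kappa)$ equals $b(\tau)$ for a unique $\tau$, and it sells when the rival's signal exceeds $\tau$. For a firm with signal $t$, its profit is a positive multiple of
\[
U(t,\tau)=\int_\tau^T\bigl[b(\tau)-\kappa(\max\{t,y\})\bigr]\rho(\max\{t,y\})\,dy .
\]
If $\tau\ge t$, then $U(t,\tau)=0$ by \eqref{eq:b}. If $\tau<t$, then
\begin{align*}
U(t,\tau)&=(t-\tau)[b(\tau)-\kappa(t)]\rho(t)+\int_t^T[b(\tau)-\kappa(y)]\rho(y)\,dy\\
&=\int_\tau^t\Bigl([b(\tau)-\kappa(t)]\rho(t)-[b(\tau)-\kappa(y)]\rho(y)\Bigr)dy ,
\end{align*}
where the second line uses \eqref{eq:b}. When $b(\tau)\le\kappa(t)$, both terms in the first line are nonpositive. When $b(\tau)>\kappa(t)$, the integrand in the second line is nonpositive, because $\kappa(y)\le\kappa(t)$ and $\rho(y)\ge\rho(t)$.

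A price below $b(0)$ always sells. It is worse than $b(0)$ if $b(0)<\overline\kappa$, and it makes a loss if $b(0)=\overline\kappa$. Thus no price earns more than zero, and $b(t)$ earns zero. \qed

\subsection{Proof of Proposition \ref{prop:main}}

\emph{Step 1: the upper bound.} Fix any information structure and any competitive equilibrium. By Lemma \ref{lem:basic}, $m\ge2$ almost surely and $\E[P_2-P_1]\ge2s$.

Let $p_j$ be the price of firm $j$. For any Borel set $B$, the firm earns a nonnegative profit on the event $\{p_j\in B\}$, since it could charge $v$ on that event instead. As $\Pi=0$, its profit on every such event is zero. Taking $B=(r,v]$ and summing over firms gives $\E[P_1-c;P_1>r]=0$. Therefore
\begin{equation}\label{eq:above}
\E[r-c;\,P_1>r]\le0 .
\end{equation}

Let $r\in[0,v]$ be an atom of no firm's price distribution. This excludes countably many values. Suppose that firm $j$ charges $r$ whenever $p_j\le r$. On that event it sells if and only if it is sampled and every other sampled price exceeds $r$. The resulting profit on that event must be at most zero. The events on which the different firms sell are disjoint, and their union is $\{P_1\le r<P_2\}$. Hence $\E[r-c;P_1\le r<P_2]\le0$. Adding \eqref{eq:above},
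\begin{equation}\label{eq:key}
\E[c;\,P_2>r]\ge r\Pr(P_2>r).
\end{equation}

Let $Q(u)=F^{-1}(1-u)$ and $M(u)=u^{-1}\int_0^uQ$. The function $M$ is nonincreasing, and the mean of $c$ on any event of probability $u$ is at most $M(u)$. If $u_r=\Pr(P_2>r)$ is positive, \eqref{eq:key} gives $M(u_r)\ge r$. So $u_r$ is at most the Lebesgue measure of $\{u\in(0,1]:M(u)\ge r\}$. Integrating over $r$,
\[
\E[P_2]\le\int_0^1M(u)\,du=\int_0^1Q(u)\ln\frac1u\,du
=\int_0^\infty\!\int_0^{1-F(y)}\ln\frac1u\,du\,dy=\E[c]+\Ent .
\]
Since $\E[P_1]=\E[c]$, it follows that $2s\le\Ent$.

\medskip
\emph{Step 2: signals for any $N$.} In the equilibrium of Lemma \ref{lem:pricing}, the lower of two prices has mean $\E[c]$. The benefit of a second quote to an uninformed consumer is half the expected gap, that is,
\begin{equation}\label{eq:benefit}
\Delta_1=\tfrac12\bigl(\E[b(\max\{t,t'\})]-\E[c]\bigr).
\end{equation}

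Let $\theta$ have density $g(\theta)=\theta^2e^{-\theta}/2$ and distribution function $G$. Put $c=C(\theta):=F^{-1}(G(\theta))$. Given $\theta$, let $t_1,\dots,t_N$ be independent and uniform on $[0,\theta]$. For any two firms, $(\theta,t,t')$ has density $e^{-\theta}/2$ on $\{\theta>\max\{t,t'\}\}$.

Write $\Gamma_n$ for a sum of $n$ independent unit exponentials. Lemma \ref{lem:pricing} applies with
\[
\rho(y)=e^{-y}/2,\qquad \kappa(y)=\E[C(y+\Gamma_1)],\qquad b(t)=\E[C(t+\Gamma_2)] .
\]
The larger of two signals has density $ye^{-y}$, which is that of $\Gamma_2$, and $\theta$ is distributed as $\Gamma_3$. So \eqref{eq:benefit} becomes $2\Delta_1=\E[C(\Gamma_4)]-\E[C(\Gamma_3)]$.

For $y\in(\lc,\hc)$, define $\tau$ by $G(\tau)=F(y)$, so that $C(\theta)>y$ if and only if $\theta>\tau$. Then
\[
\Pr(C(\Gamma_4)>y)-\Pr(C(\Gamma_3)>y)=\frac{\tau^3e^{-\tau}}{6}=\frac{\tau g(\tau)}{3}.
\]
The hazard rate $g(\theta)/(1-G(\theta))=\theta^2/(2+2\theta+\theta^2)$ is increasing. Hence
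\[
\ln\frac1{1-G(\tau)}=\int_0^\tau\frac{g}{1-G}\le\frac{\tau g(\tau)}{1-G(\tau)} .
\]
Thus $\tau g(\tau)$ is at least the integrand of \eqref{eq:ent}. Integrating over $y$ yields $\Delta_1\ge\Ent/6$.

\medskip
\emph{Step 3: signals for $N=2$.} Let $t_1,t_2$ be independent and uniform on $[0,1)$, and let $c=F^{-1}(\max\{t_1,t_2\}^2)$. Then $c$ has distribution $F$, and Lemma \ref{lem:pricing} applies with $\rho=1$ and $\kappa(t)=F^{-1}(t^2)$.

The right side of \eqref{eq:benefit} is linear in $\kappa$ and vanishes for constant $\kappa$. We have $\kappa(t)=\lc+\int_{\lc}^{\hc}\mathbf 1\{t>\sqrt{F(y)}\}\,dy$. For $\kappa=\mathbf 1\{t>\tau\}$, formula \eqref{eq:b} gives $b(t)=\min\{1,(1-\tau)/(1-t)\}$, and the expected gap is
\[
\psi(\tau):=\int_0^\tau2t\,\frac{1-\tau}{1-t}\,dt=2(1-\tau)\Bigl(\ln\frac1{1-\tau}-\tau\Bigr).
\]
Therefore
\begin{equation}\label{eq:duopoly}
2\Delta_1=\int_{\lc}^{\hc}\psi\bigl(\sqrt{F(y)}\bigr)\,dy .
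\end{equation}
To conclude that $\Delta_1\ge7\Ent/16$, it suffices to prove
\begin{equation}\label{eq:78}
\psi(\tau)\ge\tfrac78(1-\tau^2)\ln\frac1{1-\tau^2}\qquad\text{for }0<\tau<1 .
\end{equation}
Multiply the difference of the two sides by $8/(1-\tau)$ and expand the logarithms. The result is
\[
\sum_{j\ge1}\Bigl(\frac{\tau^{2j}}{j}+\frac{2j-7}{j(2j+1)}\,\tau^{2j+1}\Bigr)\ge\tau^2W(\tau),
\]
where we have dropped only positive terms and
\[
W(\tau)=1-\tfrac53\tau+\tfrac12\tau^2-\tfrac3{10}\tau^3+\tfrac13\tau^4-\tfrac1{21}\tau^5+\tfrac14\tau^6+\tfrac15\tau^8 .
\]
On $[0,1]$ we have $W''\ge1-\frac95\tau+3\tau^2>0$. Direct evaluation gives $W(0.8)>0.05$ and $|W'(0.8)|<0.04$. As $W$ lies above its tangent at $0.8$, it is positive on $[0,1]$. This proves \eqref{eq:78}.

\medskip
\emph{Step 4: consumers' incentives.} Let $s\le\ls_N$. Take the signals of Step 3 if $N=2$ and those of Step 2 otherwise, so that $\eta:=s/\Delta_1\le s/\ls_N\le1$. Toss an independent coin that all firms see and consumers do not. With probability $\eta$, firms receive these signals and price according to $b$. Otherwise they all learn $c$ and charge $c$.

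If every consumer searches two firms, pricing is optimal in both events and profits are zero. The benefit of a second quote is $\eta\Delta_1=s$. When $N\ge3$, prices are independent and identically distributed given $\theta$ and the coin. By \eqref{eq:delta}, each further quote is then worth at most $s$. Searching two firms is therefore optimal, which proves (ii).

\medskip
\emph{Step 5: the threshold.} Take any competitive equilibrium at search cost $s$ and any $\eta\in(0,1)$. Keep all signals and consumers' strategies, and add the coin of Step 4. Since $m\ge2$ almost surely, pricing remains optimal in both events. At search cost $\eta s$, a consumer's payoff is $\eta$ times her former payoff plus a term that does not depend on $m$. We thus have a competitive equilibrium at $\eta s$.

The search costs that admit a competitive equilibrium therefore form an interval with lower endpoint $0$. Its upper endpoint is $s_N^*$, and Steps 1 and 4 give (i).

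Finally, let $N=2$ and let $F$ have two support points, with probability $\tau^2$ on the lower one. Step 4 applies to every $s\le\Delta_1$. By \eqref{eq:duopoly},
\[
1\ge\frac{2s_2^*}{\Ent}\ge\frac{\psi(\tau)}{-(1-\tau^2)\ln(1-\tau^2)} .
\]
The right side tends to $1$ both as $\tau\to0$ and as $\tau\to1$, which proves (iii). \qed

\subsection{Proof of Proposition \ref{prop:optimum}}

By Lemma \ref{lem:basic}, and because $w>s$,
\[
CS=\E[w-(m-1)s]-\Pi\le\E[w-(m-1)s;\,m\ge2]\le\E[w]-s .
\]
The last inequality is an equality if and only if $m=2$ almost surely. In that case the first is an equality if and only if $\Pi=0$. Proposition \ref{prop:main}(ii) supplies such an equilibrium. This proves (i) and (ii).

Suppose that equally informed firms attain the bound, and let $\hat c=\E[c\mid\omega]$. Since $m=2$, being sampled carries no information, and each firm has cost $\hat c$ in expectation on every sale. Given $\omega$, no firm prices above $\hat c$ with positive probability, since a rival could then earn a profit just above $\hat c$. So $P_1\le P_2\le\hat c$. As $\E[P_1-\hat c]=0$, we get $P_1=P_2$ almost surely. This contradicts Lemma \ref{lem:basic}. \qed

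\subsection{Proof of Proposition \ref{prop:private}}

\emph{Step 1: properties of $A$.} Write $Z=1-q+2qx$. Then
\[
1-A=\int_0^1\frac{2x}{Z}\,dx,\quad A'=-\int_0^1\frac{2x(1-2x)}{Z^2}\,dx,\quad A''=-\int_0^1\frac{4x(1-2x)^2}{Z^3}\,dx .
\]
As $q\to1$, Fatou's lemma on $[0,1/2]$ gives $A'\to-\infty$, and so $J'\to-\infty$. The Cauchy--Schwarz inequality gives $(A')^2\le-A''(1-A)/2$. Hence $-A'/(1-A)$ is strictly increasing. It follows that
\[
R(q):=\frac{-qA'(q)}{1-A(q)}
\]
increases strictly from $0$ to $\infty$ on $[q^*,1)$.

\medskip
\emph{Step 2: an upper bound.} In a symmetric equilibrium $\Pi=\E[w(1-q)]$, and expected search costs are at least $s\E[q]$. So $CS\le\E[(w-s)q]$, with equality if and only if $m\le2$ almost surely. By \eqref{eq:constraint}, for every $\ell>0$,
\begin{equation}\label{eq:lagr}
CS\le\E[L(w,q)]\le\E\Bigl[\max_{z\in[0,1]}L(w,z)\Bigr],
\end{equation}
where $L(w,z)=(w-s)z+\ell\bigl(w\widehat J(z)-sz\bigr)$.

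The function $L$ is concave in $z$, with derivative $w(1+\ell\widehat J'(z))-s(1+\ell)$. Its maximizer is $0$ if $w<w_0$. The maximizers form the interval $[0,q^*]$ if $w=w_0$. If $w>w_0$, the maximizer is the unique solution of \eqref{eq:foc} in $(q^*,1)$, and it is strictly increasing in $w$. Note that $s<w_0<s/a^*<v-\lc$, so $\Pr(w>w_0)>0$.

\medskip
\emph{Step 3: the multiplier.} Let $\Psi(\ell)$ be the set of values of $\E[w\widehat J(q)-sq]$ as $q$ ranges over selections of maximizers. It is a compact interval. By the maximum theorem and Fatou's lemma, its upper endpoint is upper semicontinuous in $\ell$ and its lower endpoint is lower semicontinuous.

As $\ell\to0$, the maximizers tend to $\mathbf 1\{w>s\}$, so $\Psi(\ell)$ tends to $-s\Pr(w>s)<0$. As $\ell\to\infty$, it tends to
\[
\E\bigl[\max_z\bigl(w\widehat J(z)-sz\bigr)\bigr]\ge q^*\,\E[(wa^*-s)^+]>0 .
\]
The sets of $\ell$ on which $\Psi(\ell)$ is wholly negative and wholly positive are thus open, disjoint and nonempty. So $0\in\Psi(\ell)$ for some $\ell>0$.

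Fix this $\ell$ and a corresponding selection. Since $\widehat J$ is linear on $[0,q^*]$, we may replace the value at $w_0$ by a lottery over $\{0,q^*\}$ with the same mean. Then $\widehat J(q)=J(q)$ always. Writing $d=wA(q)-s$ for the net benefit of a second quote, we have $\E[qd]=0$.

\medskip
\emph{Step 4: consumers follow the advice.} Let firms observe $(c,q)$ and play the symmetric pricing equilibrium for that state. As $\E[qd]=0$, a consumer advised to search twice is indifferent between one and two quotes. By \eqref{eq:delta}, she does not want more. A consumer advised to search once obeys if $\E[(1-q)d]\le0$, that is, if $\E[d]\le0$.

If $q=0$, then $d=-s<0$. If $q\ge q^*$, then \eqref{eq:foc} holds, and so
\[
\frac{1+\ell}{w}\,d=(1+\ell)A-1-\ell J'=(1-A)\bigl(\ell R(q)-1\bigr).
\]
Let $q^\circ\in(q^*,1)$ solve $\ell R(q^\circ)=1$. By Step 1, $d$ has the sign of $q-q^\circ$ in every state. Hence $q^\circ\E[d]\le\E[qd]=0$, and the advice is followed. Both inequalities in \eqref{eq:lagr} are equalities for this equilibrium, which proves (i).

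\medskip
\emph{Step 5: public signals.} Let $F$ be atomless, and suppose that an equilibrium with a public signal is optimal. Equality in \eqref{eq:lagr} requires that $m\le2$ and that $q$ maximize $L(w,\cdot)$, almost surely. With a public signal, $q$ is a function of $\sigma$. On the event $\{q>0\}$, which almost surely equals $\{w>w_0\}$, it is also a strictly increasing function of $w$. So consumers learn $w$ on this event. Since $0<q<1$ there, they must be indifferent, which means that $d=0$ and $q=q^\circ$. This holds for at most one value of $w$, contradicting $\Pr(w>w_0)>0$. \qed

\subsection{Proof of Proposition \ref{prop:stable}}

Choose the origin and unit of money so that the mean cost is $0$ in the low state and $1$ in the high state. Then $v>1$. Let $\alpha$ be the probability of the high state. An unalarmed firm assigns it odds $\gamma=\alpha(1-\beta)/(1-\alpha)$.

Let a share $\varepsilon$ search one firm and the rest two, and put $\mu=\varepsilon/(2(1-\varepsilon))$. Let $x(p)$ and $z(p)$ be the probabilities that a rival prices above $p$ in the low and high states. Away from atoms, the profits of an alarmed and an unalarmed firm are proportional to $\pi_H$ and $\pi_L+\gamma\pi_H$, respectively, where
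\[
\pi_L(p)=p\,(\mu+x(p)),\qquad \pi_H(p)=(p-1)(\mu+z(p)).
\]
Define
\[
p_\mu(x)=\frac{\mu[v+\gamma(v-1)]+\gamma(\mu+z)}{\mu+x+\gamma(\mu+z)},\qquad\text{where } z=\beta+(1-\beta)x .
\]
The ratio $(\mu+z)/(\mu+x)$ is strictly decreasing in $x$, and the denominator above is increasing. Hence $p_\mu$ is strictly decreasing.

\medskip
\emph{The case $\mu=0$.} Let alarmed firms charge $1$, and let unalarmed firms charge $p_0(x)$ with $x$ uniform on $[0,1]$. Note that $p_0(0)=1$. An unalarmed firm earns zero on $[p_0(1),v]$ and makes a loss at lower prices. An alarmed firm earns zero on $[1,v]$ and makes a loss at lower prices. This is a pricing equilibrium with zero profits.

The benefits $\Delta_1(\beta)$ and $\Delta_2(\beta)$ in \eqref{eq:delta} are continuous on $[0,1)$ and do not depend on $N$. We have $\Delta_1(0)=0$, and $\Delta_1(\beta)>0$ for $\beta>0$. Put $s_0=\sup_\beta\Delta_1(\beta)$. For $s<s_0$, let $\beta_0=\inf\{\beta:\Delta_1(\beta)>s\}$. Then $\Delta_2(\beta_0)<\Delta_1(\beta_0)=s$. We can therefore fix $\beta$ near $\beta_0$ with
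\begin{equation}\label{eq:strict}
\Delta_2(\beta)<s<\Delta_1(\beta).
\end{equation}
Searching two firms is then strictly optimal.

\medskip
\emph{The case $0<\mu<1/(v-1)$.} On $(1,v]$ define
\[
\tilde x(p)=\mu\Bigl(\frac vp-1\Bigr),\quad \tilde z(p)=\mu\Bigl(\frac{v-1}{p-1}-1\Bigr),\quad a(p)=\frac{\tilde z(p)-(1-\beta)\tilde x(p)}{\beta}.
\]
Since $((p-1)/p)^2\le(v-1)/v$, we have $|\tilde z'|\ge|\tilde x'|$. So $a$ decreases strictly from $\infty$ to $0$. Let $a(\hat p)=1$ and $\hat x=\tilde x(\hat p)$. Then $\hat x<\mu(v-1)<1$. Also $\tilde z(\hat p)=\beta+(1-\beta)\hat x$, which implies $p_\mu(\hat x)=\hat p$.

Let alarmed firms price on $[\hat p,v]$ with survival function $a$. Let unalarmed firms have survival function $\tilde x$ on $[\hat p,v]$, and the inverse of $p_\mu$ on $[p_\mu(1),\hat p]$. By construction $\pi_L+\gamma\pi_H$ is constant on $[p_\mu(1),v]$, and $\pi_H=\mu(v-1)>0$ on $[\hat p,v]$. Prices below $p_\mu(1)$ are worse than $p_\mu(1)$ for both types.

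It remains to check an alarmed firm at prices in $[p_\mu(1),\hat p)$ that exceed $1$. There
\[
\frac{\pi_H}{\pi_L}=\frac{p-1}{p}\cdot\frac{\mu+z(p)}{\mu+x(p)}
\]
is increasing in $p$, while $\pi_L+\gamma\pi_H$ is a positive constant. So $\pi_H$ is increasing, and these prices are worse than $\hat p$. We have a pricing equilibrium.

As $\mu\to0$, we have $\hat x\to0$, $p_\mu\to p_0$ pointwise on $(0,1]$, and $a(p)\to0$ for each $p>1$. Both price distributions therefore converge weakly to those for $\mu=0$. Hence \eqref{eq:strict} continues to hold for small $\mu$. \qed

\subsection{Proof of Proposition \ref{prop:unique}}

We keep the normalization of the previous proof. Its case $\mu=0$ gives a symmetric equilibrium whenever $s\le\Delta_1(\beta)$. Let $q\ge\lambda$ denote the total share of consumers who compare prices.

\medskip
\emph{Step 1: all consumers compare.} We claim that the benefit of a second quote is bounded away from zero over all symmetric pricing equilibria with $q\in[\lambda,1)$. For $s$ below this bound, $q<1$ is impossible in equilibrium.

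Suppose instead that the benefit tends to zero along a sequence of such pricing equilibria. Both types of firm occur in the high state. Along a subsequence, therefore, the prices of both types converge in probability to one number $p^*$, and $q$ converges to some $q_\infty\ge\lambda$. An alarmed firm can earn a positive profit at $v$, so it prices above $1$. Thus $p^*\ge1$.

An unalarmed firm expects to serve half of the consumers in the low state and at most $(1+q)/2$ of them in the high state. In the limit, its profit is at most $1/(1+\gamma)$ times
\[
\frac{p^*}{2}+\gamma(p^*-1)\frac{1+q_\infty}{2}.
\]
Charging $p^*-\delta$ gives, in the limit and with the same factor,
\[
\bigl[p^*-\delta+\gamma(p^*-\delta-1)\bigr]\frac{1+q_\infty}{2}.
\]
This is strictly larger for small $\delta>0$, because $q_\infty p^*>0$. The contradiction proves the claim.

\medskip
\emph{Step 2: profits are zero.} Let $q=1$, and let $\overline p$ be the highest price in the support of either type. Suppose that $\overline p>1$. A type whose support contains $\overline p$ earns a positive profit, since any price in $(1,\overline p)$ gives it one. Neither type has an atom at $\overline p$, because that type would gain by undercutting. But then the probability of a sale vanishes as the price approaches $\overline p$, a contradiction. So all prices are at most $1$, and alarmed firms earn at most zero.

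Let $r\le1$ be the highest price in the support of unalarmed firms. If $r\le0$, they earn at most zero. If they have no atom at $r$, their probability of a sale in the low state vanishes near $r$, and their margin in the high state is nonpositive. Again they earn at most zero.

Suppose that they have an atom at $r>0$. The profit at $r$ is the average of its left and right limits, and neither limit exceeds the equilibrium profit. So the equilibrium profit equals the right limit. That limit is at most zero, since prices above $r$ sell only in the high state.

Each firm can guarantee zero by charging $v$. Hence $\Pi=0$. \qed

\end{document}
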